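\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{About $\sqrt p$ Oracle Calls per Object Suffice\\ to Train a Structured SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an arbitrarily small loss in the exponent, how many max-oracle calls each object needs when a structured support vector machine is trained to high accuracy on a large dataset. Suppose that the features of object $i$ lie in a known subspace of $\R^d$ of dimension $p_i$. Up to logarithmic factors, the best previous bound is $\sum_i p_i$ calls. We prove that, for every $\eta>0$, it suffices to make $\sum_i p_i^{1/2+\eta}$ calls, plus a number polynomial in $d$ that is shared by all objects. We also prove that the exponent $1/2$ cannot be lowered. Both results concern general sums of convex Lipschitz functions. They count oracle calls only: the algorithm comes from a minimax argument, and we do not bound its running time.
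\end{abstract}

\section{Introduction}

The cost of training a structured support vector machine (SSVM) \citep{taskar,tsoch} is often dominated by the max oracle, which solves an inference problem on one training object. The block-coordinate Frank-Wolfe method (BCFW) of \citet{bcfw} makes one such call per step. \citet{osokin} reduced the number of calls by caching the answers and by visiting objects according to their block gaps. Their motivation was that most objects are easy and share information, while a few, not known in advance, are hard. They proved a large saving on a toy example and observed savings in experiments.

We ask how much can be saved on \emph{every} training set, at high accuracy. The relevant size of an object is the dimension $p$ of its features, which may be far smaller than the number $d$ of parameters. \citet{dong} showed that about $p$ calls per object suffice. This is also the cost of minimizing the loss of one object in isolation, so their bound gains nothing from shared information. We show that, on large datasets, the true cost per object is about $\sqrt p$, whatever the value of $d$. Most objects are therefore queried too few times for the answers even to span their feature spaces.

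The algorithm follows the posterior mean of the solution under a prior on training sets. A cached bound and a gap predict the oracle's answers for each object, and wrong predictions are rare. A few random probes certify that the iterates keep some slack in all the unseen constraints of an object. Each object is then revisited at a rate given by its movement relative to this slack. The main step shows that much movement in new directions can occur only when the certified slack is large.

\textbf{Contributions.} We prove
(i) an upper bound of $\sum_i p_i^{1/2+\eta}$ calls plus a shared polynomial term, with polylogarithmic dependence on the accuracy (Theorem~\ref{thm:upper});
(ii) a lower bound with exponent $1/2$ (Theorem~\ref{thm:lower}).
The shared term is large, so these results describe datasets with many more objects than parameters. They do not give a practical solver.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:upper} presents the upper bound and Section~\ref{sec:lower} the lower bound. Earlier work is credited next to the results that use it. The proofs are in the appendices.

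\section{Background}\label{sec:background}

\subsection{Structured SVM and block dimension}

With losses $L_i(y)$ and feature differences $\psi_i(y)\in\R^d$, the SSVM problem is
\begin{equation}\label{eq:ssvm}
\min_w\ \frac\lambda2\|w\|_2^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y_i}\big(L_i(y)-\ip{w}{\psi_i(y)}\big).
\end{equation}
Given $i$ and $w$, the max oracle returns $L_i(y)$ and $\psi_i(y)$ for a maximizer $y$. We assume that the vectors $\psi_i(y)$ lie in a known subspace of dimension $p_i\ge1$, and set $p=\max_i p_i$. For a graphical model, $p_i$ can be taken to be at most the dimension of the marginal polytope. For a chain with $a$ positions, $b$ states and shared transition weights, $p_i\le ab+b^2$, regardless of the number of input features.

We study the more general problem
\begin{equation}\label{eq:problem}
\min_{\|w\|_2\le1}\ F(w):=h(w)+\frac1n\sum_{i=1}^n f_i(A_iw).
\end{equation}
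The matrices $A_i\in\R^{p_i\times d}$ are known and have orthonormal rows. The function $h$ is known, convex and $1$-Lipschitz on the ball. Each $f_i:\R^{p_i}\to\R$ is unknown, convex and $1$-Lipschitz. An oracle call on \emph{block} $i$ returns the value and a subgradient of $f_i$ at a chosen point, the subgradient being a fixed function of that point.

If $\|\psi_i(y)\|_2\le R$, the solution of \eqref{eq:ssvm} has norm at most $R/\lambda$. Scaling $w$ by $R/\lambda$ and the objective by $R^2/\lambda$ turns \eqref{eq:ssvm} into \eqref{eq:problem}.

\subsection{Known oracle bounds}

BCFW solves \eqref{eq:ssvm} to accuracy $\epsilon$ with $n+R^2/(\lambda\epsilon)$ calls, up to logarithms \citep{bcfw}. We are interested in polylogarithmic dependence on $1/\epsilon$. Cutting-plane methods solve \eqref{eq:problem} with $O(nd\log(1/\epsilon))$ calls \citep{ny}. When $f_i$ depends on $p_i$ coordinates, \citet{dong} need $O(P\log(P/\epsilon))$ calls, where $P=\sum_ip_i$. They also show that $\Omega(P\log(1/\epsilon))$ calls can be necessary when $d$ is allowed to be as large as $P$.

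Throughout, $L=\log(2nd/\epsilon)$. The letters $C$ and $c$ denote positive constants that depend only on the parameter $\eta$ below, and $\Ot$ hides a factor $CL^{O(1)}$.

\section{Block gaps under a prior}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\eta,\epsilon\in(0,1/2]$. For all $h,A_1,\dots,A_n$, there is a randomized algorithm that makes
\[
\Ot\Big(\sum_{i=1}^n p_i^{1/2+\eta}+d^5p^{12/\eta}\Big)
\]
oracle calls and, for all $f_1,\dots,f_n$, returns an $\epsilon$-optimal point of \eqref{eq:problem} with probability at least $2/3$.
\end{theorem}

The same bound holds for \eqref{eq:ssvm}, with $\epsilon\lambda/R^2$ in place of $\epsilon$ in the logarithms. The rest of this section constructs the algorithm.

\subsection{Reduction to a prior}

\paragraph{A finite model.}
After $n$ calls we may assume that $f_i(0)=0$. Let $\xi=e^{-CL}$ with $C$ large. We restrict queries to the ball of radius $1/\xi$ and round both queries and answers to finite sets. This can be done so that a call at $x$ returns a $1$-Lipschitz affine function $\ell'$, with $\ell'\le f_i$ on that ball and $\ell'(x)\ge f_i(x)-\xi$. There are finitely many tables of rounded answers. We choose one representative instance for each table and fix a prior on the representatives.

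Let $w^\circ$ minimize $F$ over a fixed $\epsilon$-net, of size $e^{O(dL)}$, of the ball of radius $1-\epsilon$. Let $\zeta$ be uniform on the $2d$ signed coordinate vectors and $\zeta'$ uniform on $\{0,2\}$. These two variables are independent of everything else and are never observed. Define
\[
w^*=w^\circ+\epsilon\zeta,\qquad x_i^*=A_iw^*,\qquad \tau_i^*=f_i(x_i^*)+\epsilon\zeta'.
\]
The iterate $w$ is the posterior mean of $w^*$. Likewise, $z_i=(x_i,\tau_i)$ is the posterior mean of $(x_i^*,\tau_i^*)$. Both are martingales. In definitions that refer to the current posterior, we write $\E$ for the posterior expectation.

\paragraph{Guesses.}
Write $\tilde v=(1,v)$, let $\Sigma=\E\,\tilde w^*\tilde w^{*\top}$, and put $\beta=800dL$. If a possible value $v$ of $w^\circ$ has $\tilde v^\top\Sigma^{-1}\tilde v>\beta$, we allow the procedure to ask, for free, whether $w^\circ=v$. We call this a \emph{guess}.

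\begin{lemma}\label{lem:prior}
When no guess is available, every affine function $a$ satisfies, almost surely,
\begin{equation}\label{eq:outlier}
|a(w^*)|\le4\beta\,\E|a(w^*)|.
\end{equation}
Suppose that, for every prior, some procedure with guesses makes at most $M$ calls in expectation and has expected error at most $C\epsilon$. Then some algorithm without guesses makes at most $n+10M$ calls and, on every instance, has error at most $C'\epsilon$ with probability at least $2/3$.
\end{lemma}

\paragraph{Related work.}
Passing to a prior by the minimax theorem is a standard device in bandit convex optimization \citep{bdkp}. The guesses implement the outlier removal of \citet{dv}.

\subsection{Caching}

\paragraph{Gaps and cache misses.}
The \emph{cached bound} $\ell_i$ minimizes $\E[\tau_i^*-\ell(x_i^*)]$ over the $1$-Lipschitz affine functions $\ell$ with $\ell(x_i^*)\le\tau_i^*$ almost surely. The minimum value
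\[
\gamma_i=\tau_i-\ell_i(x_i)\in[\epsilon,3]
\]
is the \emph{gap} of the block. Consider the symmetric convex set
\[
\Z_i=\big\{\E[\varkappa\,(x_i^*-x_i)]:\ \varkappa\text{ is a random variable with }|\varkappa|\le1\big\}.
\]
A \emph{test} is a call at a point $x\in x_i+\Z_i/70$, made when no guess is available. It is a \emph{miss} if the answer satisfies $\ell'(x)>\ell_i(x)+\gamma_i/2$, and a \emph{hit} otherwise. A hit at $x_i$ shows that $z_i\in\epi f_i$.

\begin{lemma}\label{lem:miss}
The misses of any procedure can be labeled local or global so that the following holds. Given the history up to any stopping time, each block has at most $CL$ later local misses in expectation. The expected total number of global misses is $\Ot(d^3)$.
\end{lemma}

\paragraph{Related work.}
Caching for SSVM was used by \citet{joachims} and \citet{shah}. Comparing the quality of the cache with a fraction of a block gap is the idea of \citet{osokin}. Their gap is a duality gap, whereas ours is computed from the posterior.

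\subsection{Probes}

\paragraph{Motivation.}
A hit certifies one point. To leave a block alone while the iterate moves, we need to certify a neighborhood of that point. A random query does this if it is likely to cross any hyperplane that cuts the neighborhood. We take the query to be a low-degree polynomial of a Gaussian vector.

\paragraph{Construction.}
Fix a block and a moment $s$ at which no guess is available, and drop the index $i$ except on $p_i$. Let $V=x^*-x$. Choose coordinates on $\R^{p_i}$ in which
\[
\E\big[VV^\top/|V|\big]=I,
\]
where $|\cdot|$ is the Euclidean norm of these coordinates \citep{lewis}. Put $B=4\beta p$ and define
\begin{align*}
e(v)&=\big(f(x+v)-\ell(x+v)\big)/\gamma,\\
\phi(v)&=\mathbf 1[\text{a test at $x$ would hit}]\ \min_{|v'|\le B}\Big\{e(v')_++\sqrt{1+|v-v'|^2}-1\Big\}.
\end{align*}
The function $\phi$ depends on the unknown instance. It is convex and nonnegative, $\phi(0)\le0.6$, and both $\phi$ and $\nabla\phi$ are $1$-Lipschitz.

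Let $k=\lceil1/\eta\rceil$ and let $g,g'$ be independent standard Gaussian vectors in $\R^{p_i}$. Call $Q:\R^{p_i}\to\R^{p_i}$ a \emph{candidate} if it is a polynomial of degree at most $k$ with $\E Q(g)=0$ and $\E|Q(g)|^2\le B^2$. Write $J(Q)=\E[Q(g)g^\top]$. Among the candidates with $\E\phi(Q(g))\le2$, let $Q_s$ maximize $|\det J(Q)|$, and let $J_s=J(Q_s)$.

The \emph{probe} is a call at $x'=x+\theta(Q_s(g)+g')$. It \emph{fails} if $\|x'\|_2>1/\xi$ or if the answer has $\ell'(x')>\ell(x')+0.7\gamma$. With $b$ the slope of $\ell$, define a Euclidean norm on $\R^{p_i+1}$ by
\[
\|(v,\tau)\|_s^2=v^\top(I+J_sJ_s^\top)^{-1}v+(\tau-\ip bv)^2/\gamma^2 .
\]
Put $\kappa=9^{-k}/16$. We call $s$ \emph{safe} for the block if $\epi f$ contains the $\|\cdot\|_s$-ball of radius $\kappa\theta$ around the current point $z$.

\begin{lemma}\label{lem:probe}
Every candidate $Q$ satisfies
\begin{equation}\label{eq:trace}
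\tr\big(J_s^{-1}J(Q)\big)\le p_i\big(1+\E\phi(Q(g))\big).
\end{equation}
There are a constant $U_0\ge1$ and a choice $\theta=c/\sqrt L$ with the following properties. If every test of the block has miss probability at most $1/U_0$, the probe fails with posterior probability at most $\kappa/16$. On any instance for which $s$ is not safe, it fails with probability at least $\kappa$.
\end{lemma}

\subsection{Adaptive sampling}

\paragraph{Schedule.}
The procedure runs for $K+1$ epochs, where $K=\lceil\log_2(60/\epsilon)\rceil$. An epoch has $N$ ticks, where $N$ is a power of two of order $Cd^5p^{4k+9}L^7$. Let $T_i$ be the least power of two that is at least $4p_i^{1/2+\eta}$. For block $i$, each epoch is cut into $T_i$ equal \emph{slots}, numbered consecutively across epochs. At the start of each slot we find a point of $\epi f_i$, called the \emph{anchor}.

Fix a block and write $T=T_i$. Let $z_t$ be its point at tick $t$, let $\bar z_j$ be the average of $z_t$ over slot $j$, and put $D_j=\bar z_{j+1}-\bar z_{j-1}$. For a slot $j$ of epoch $m\in[3,K]$ and a tick $s$ of epoch $m-2$, define, in coordinates orthonormal for $\|\cdot\|_s$,
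\[
\|z\|_{s,j}^2=z^\top\Big(I+T^{-2}\sum_{l}D_lD_l^\top\Big)^{-1}z .
\]
The sum is over the slots $l\le j-2$ of epoch $m$. This norm discounts directions in which the block has already moved. The sampling rate at a tick $t$ of slot $j$ is
\begin{equation}\label{eq:rate}
r_t=\Lambda\min\Big\{2B,\ \frac1N\sum_{s\in\text{epoch }m-2}\|z_t-\text{anchor}\|_{s,j}\Big\},
\end{equation}
where $\Lambda=C_2L^2$. In the other epochs, $r_t=0$. The constants $C_1$ (in Algorithm~\ref{alg}), $C_2$ and the constant in $N$ are chosen large, in this order. In particular, $r_t\le N$.

\begin{algorithm}[t]
\caption{Adaptive sampling under a prior}\label{alg}
\begin{algorithmic}[1]
\State Set $U_i:=U_0$ for all $i$. Update the posterior after every answer. In lines~\ref{l:anchor} and~\ref{l:stab}, keep guessing whenever a guess is available.
\For{each tick $t$}
\State \label{l:anchor} For each block whose slot starts at $t$, test at the current $x_i$ until a hit occurs. The anchor is the value of $z_i$ just before that hit.
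\State \label{l:stab} While some block $i$ has a test with miss probability above $1/U_i$, make that test.
\State \label{l:record} Let $\F_t$ be the history so far. Record $w_t$ and, for each block, $z_{i,t}$, $r_{i,t}$ and the probe distribution.
\State \label{l:exp} Run one experiment (Section~\ref{sec:explore}).
\State \label{l:sample} For each $i$, call the oracle at $x_{i,t}$ with probability $r_{i,t}/N$, make the probe with probability $C_1L/N$, and add $r_{i,t}/N$ to $U_i$.
\EndFor
\State Return the average $\bar w$ of the $w_t$ over epochs $m\le K$, with weights proportional to $2^m$.
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence.}
Accuracy does not depend on how the experiments are chosen.

\begin{lemma}\label{lem:accuracy}
Algorithm~\ref{alg} satisfies $\E[F(\bar w)-\min F]\le C\epsilon$.
\end{lemma}

\paragraph{Related work.}
Making each constraint rarely violated, by concentrating on likely violators, goes back to \citet{clarkson}. \citet{jlls} sparsify a sum of norms with polylogarithmically many evaluations per term and a shared polynomial cost. Norms have a common known center of symmetry, which our losses lack.

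\subsection{Exploration}\label{sec:explore}

\paragraph{Motivation.}
It remains to bound the rates \eqref{eq:rate}. If the iterate is going to move in many new directions, then reweighting its possible futures gives a widely spread family of means. Were $f_i$ known, Jensen's inequality would show that these means make a good probe. The obstacle is that $f_i$ may be correlated with the future of the run. The experiments remove this correlation.

\paragraph{Experiments.}
An \emph{experiment} is a deterministic adaptive sequence of at most $Cp^3L$ rounded calls. There are finitely many experiments, and the outcome of each is a function of the instance.

For every slot length in use, a \emph{window} consists of three consecutive slots. Its increment $\Delta$ is the change of $w_t$ from its first tick to its last, rounded to precision $\xi$. At the end of the window, the procedure also draws an independent copy $\Delta'$ from the law of $\Delta$ given the history at the first tick. These copies become part of the history. Let $\Xi$ consist of $w^*$ and all the pairs $(\Delta,\Delta')$.

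For the analysis, choose a uniform tick $\sigma$ in each slot, independently of the run. Draw a fresh sample $\Xi_\sigma$ from the law of $\Xi$ given $\F_\sigma$. Let $W$ consist of $\Xi$ and these samples, without the ticks $\sigma$. Its entropy satisfies $H(W)\le Cdp^2L^3$. Define
\[
\delta_t=\max_{o}\big\|\operatorname{law}(o,W\mid\F_t)-\operatorname{law}(o\mid\F_t)\otimes\operatorname{law}(W\mid\F_t)\big\|_{\rm TV}.
\]
Here $o$ ranges over the outcomes of all experiments, including those that are not run.

\begin{lemma}\label{lem:explore}
The experiments can be chosen so that $\sum_t\E\delta_t^2\le2H(W)$.
\end{lemma}

We fix such a choice. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:key}
Fix a block, an epoch $m\in[3,K]$ and a number $\mu\ge T$. Let $s$ be a uniform tick of epoch $m-2$, independent of the run. There is a random subspace $\mathcal S\subseteq\R^{p_i+1}$ such that
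\[
\E\dim\mathcal S+\E\,\#\{j\text{ in epoch }m:\dist_s(D_j,\mathcal S)>5\mu\}\le C\sqrt L\,T^2/\mu ,
\]
where $\dist_s$ is the distance in the norm $\|\cdot\|_s$.
\end{lemma}

Thus a typical slot moves a block by $\Ot(T_i)$ in the norms of \eqref{eq:rate}. Appendix~\ref{app:count} derives Theorem~\ref{thm:upper} from this.

\paragraph{Related work.}
Lemma~\ref{lem:explore} is a relative of the pinning lemma \citep{montanari,rt}. It needs a fixed point because $W$ depends on the choice of experiments. Lemma~\ref{lem:key} was suggested by the use of mean width to bound the movement of Steiner points \citep{bklls}.

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following holds. Let $C\log(2np)\le p\le d$, $h=0$ and $\epsilon=1/(8np)$, and let every $A_i$ select the first $p$ coordinates. Any algorithm that solves every instance of \eqref{eq:problem} to accuracy $\epsilon$ with probability at least $2/3$ needs $c\,n\sqrt{p/\log(2np)}$ calls. This holds even for piecewise linear $f_i$.
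\end{theorem}

After adding a constant, the hard functions are structured hinge losses with $L_i\ge0$. For unequal dimensions, group the $p_i$ by powers of two and apply the construction to the group with the largest $\sum\sqrt{p_i}$. With the trivial bound $\Omega(n)$, this shows that $\sum_i\sqrt{p_i}$ calls are necessary, up to logarithmic factors.

\paragraph{Related work.}
The construction uses the chain of \citet{nem} and a version of the wall of \citet{bjlls}, both designed for parallel optimization. Hiding successive directions in different summands also appears in \citet{ws}.

\appendix
\section*{Supplementary material}

\paragraph{Outline.}
Appendices~\ref{app:prior} to~\ref{app:key} prove Lemmas~\ref{lem:prior} to~\ref{lem:key}, in order. Appendix~\ref{app:count} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

We use the Ornstein--Uhlenbeck operator $P_\rho Y(g)=\E_{g'}Y(\rho g+\sqrt{1-\rho^2}\,g')$. It multiplies the Hermite component of degree $l$ by $\rho^l$. Gaussian hypercontractivity \citep[Ch.~11]{odonnell} gives $\|P_\rho Y\|_{L^2}\le\|Y\|_{L^{1+\rho^2}}$. This extends to vector-valued $Y$ because $|P_\rho Y|\le P_\rho|Y|$. It also gives $\|X\|_{L^4}\le3^{k/2}\|X\|_{L^2}$ for real polynomials $X$ of degree at most $k$.

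\section{Proof of Lemma~\ref{lem:prior} (reduction)}\label{app:prior}

When no guess is available, $\tilde w^\circ$ has $\Sigma^{-1}$-norm at most $\sqrt\beta$. The noise $(0,\epsilon\zeta)$ has norm at most $\sqrt d$. Hence
\[
\max a(w^*)^2\le4\beta\,\E a(w^*)^2\le4\beta\max|a(w^*)|\ \E|a(w^*)|,
\]
which gives \eqref{eq:outlier}.

The quantity $\log\det\Sigma=\log\det\operatorname{Cov}(w^*)$ lies in $[-2dL,0]$ and is a supermartingale by concavity. Consider a guess $v$ that is correct with probability $q$. Since $q\tilde v\tilde v^\top\preceq\Sigma$, we have $q<1/\beta$. After the answer ``no'', the new matrix satisfies $(1-q)\Sigma'\preceq\Sigma-q\tilde v\tilde v^\top$. So $\log\det\Sigma$ falls by at least $q(\beta-2d-2)$. After ``yes'', it rises by at most $2dL$. The expected decrease is at least $q\beta/4$. Therefore the probability of ever hearing ``yes'' is at most $8dL/\beta=1/100$.

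Now simulate the procedure, answering every guess by ``no''. Stop if the history becomes impossible or more than $10M$ calls are requested, and round the output to an $\epsilon$-net. By Markov's inequality, the error is $O(\epsilon)$ with probability at least $3/4$ under the prior. The simulation is a mixture of decision trees from a finite set that does not depend on the prior. The minimax theorem gives a single mixture with this success probability on every representative. Instances with the same table have objectives within $\xi$ on the unit ball, so the guarantee extends to all instances. \qed

\section{Proof of Lemma~\ref{lem:miss} (cache misses)}

Fix a block. Primes on $\E$ and $\gamma$ refer to the posterior after one observation. Put $\rho=\E'[\tau^*-\ell(x^*)]/\gamma$. Then $\E\rho=1$ and $\gamma'\le\rho\gamma$, so
\begin{equation}\label{eq:loggap}
\log\gamma-\E\log\gamma'=\E\Big[(\rho-1-\log\rho)+\log\frac{\rho\gamma}{\gamma'}\Big],
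\end{equation}
and both terms are nonnegative. Call a miss local if $\rho>2$ or $\gamma'<(\rho-\frac18)\gamma$. On a local miss the integrand in \eqref{eq:loggap} is at least $1/16$. Since $\gamma\in[\epsilon,3]$, the first claim follows.

Call every other miss global, and consider one. Let $a=\ell'-\ell$, treated as a fixed function, and let $A=\E|a(x^*)|$. The test point $x'$ satisfies $a(x')>\gamma/2$ and $|a(x')-a(x)|\le A/35$. Thus $A>0$ and
\[
\E a(x^*)\ge\frac\gamma2-\frac A{35},\qquad \E a(x^*)_+\ge\frac A2-\frac A{70}.
\]
Under the new posterior, both $\ell(x^*)$ and $\ell'(x^*)$ are at most $\tau^*$. Hence
\[
\E'a(x^*)\le\rho\gamma-\gamma'\le\gamma/8,\qquad \E'a(x^*)_+\le\rho\gamma\le2\gamma .
\]
Let $\pi,\pi'$ be the two posteriors of $w^*$, and put $\Gamma=\sum_v|\pi'(v)-\pi(v)|\,|a(A_iv)|$. The last two displays give
\[
\Gamma\ge\frac{3\gamma}8-\frac A{35},\qquad \Gamma\ge\frac A2-\frac A{70}-2\gamma .
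\]
Adding these with weights $16$ and $3$ gives $19\Gamma\ge A$. By \eqref{eq:outlier}, $\|\pi'-\pi\|_1\ge1/(76\beta)$.

By Pinsker's inequality, each observation lowers the entropy of $w^*$ by at least $\frac12\E\|\pi'-\pi\|_1^2$ in expectation. That entropy starts at $O(dL)$. So the expected number of global misses is $O(\beta^2dL)$. \qed

In particular, a miss always changes the posterior, and hence shrinks its finite support. So does a guess, and so does a hit in line~\ref{l:stab}. All loops of Algorithm~\ref{alg} therefore have bounded length.

\section{Proof of Lemma~\ref{lem:probe} (probes)}\label{app:probe}

\paragraph{Coordinates.}
The noise $\zeta$ gives $\E|\ip uV|\ge\epsilon\|u\|_2/d$ in the original coordinates. Hence $\E\|MV\|_2-\log|\det M|$ has a minimizer $M$, and its first-order condition gives the required coordinates. Taking the trace gives $\E|V|=p_i$, and \eqref{eq:outlier} then gives $|V|\le B$. The identity
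\begin{equation}\label{eq:reproduce}
v=\E\big[V\ip vV/|V|\big]
\end{equation}
shows that $\Z$ contains the unit ball $\mathbb B$ of $|\cdot|$. These facts also give
\begin{equation}\label{eq:norms}
\|v\|_2/2\le|v|\le dp\,\|v\|_2/\epsilon .
\end{equation}

\paragraph{The trace bound.}
The candidates with $\E\phi(Q(g))\le2$ form a compact convex set. It contains $Og/\sqrt{p_i}$ for every orthogonal matrix $O$. So $J_s$ is invertible, and optimality gives $\tr(J_s^{-1}J(Q))\le p_i$ on this set. In particular, $\|J_s^{-1}\|_{\rm op}\le p^{3/2}$. For any candidate $Q$, convexity and $\phi(0)\le0.6$ show that $Q/(1+\E\phi(Q(g)))$ belongs to the set. This proves \eqref{eq:trace}.

\paragraph{Probes usually pass.}
Apply \eqref{eq:reproduce} to $v=g$, and clip $\ip gV/|V|$ at $\pm\sqrt{2\log p_i}$. The clipped part gives a point of $\sqrt{2\log p_i}\,\Z$, and the remainder has expected norm at most $1$. Thus the gauge of $g$ with respect to $\Z$ has expectation at most $3\sqrt L$.

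Let $q=\kappa/400$, $U_0=1/q$ and $r=q/(210\sqrt L)$. Then $rg\in\Z/70$ with probability at least $1-q$. A hit at $x+v$ puts $v$ in the convex set $\mathcal H=\{e\le0.6\}$. So $\Pr(rg\notin\mathcal H)\le2q$. If $r\mathbb B\not\subseteq\mathcal H$, a separating hyperplane shows that $rg\notin\mathcal H$ with probability at least $0.15$. Hence $\Pr(r\mathbb B\not\subseteq\mathcal H)\le14q$.

Using Markov's inequality for the last two items, the following all hold with probability at least $1-19q$:
\begin{itemize}
\item $r\mathbb B\subseteq\mathcal H$, $rg'\in\mathcal H$, and a test at $x$ would hit;
\item $\phi(Q_s(g))\le2/q$;
\item the probe has Euclidean norm at most $1/\xi$.
\end{itemize}
Then $Q_s(g)=v+u$ with $e(v)\le2/q$ and $|u|\le3/q$. Take $\theta=rq/30$ and write
\[
\theta(Q_s(g)+g')=\theta v+\tfrac13(3\theta u)+\tfrac13(3\theta g')+(\tfrac13-\theta)\,0 .
\]
The last three points are in $\mathcal H$. So $e$ is at most $2\theta/q+0.6\le0.7$ at the probe, and the probe passes.

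\paragraph{Probes detect unsafe moments.}
Let $X$ be a centered polynomial of degree at most $k$. Hypercontractivity and H\"older's inequality give $\E X_+\ge3^{-k}\|X\|_{L^2}/2$. The Paley--Zygmund inequality then gives $\Pr(X\ge\kappa\|X\|_{L^2})\ge\kappa$.

If $s$ is not safe, some $v\in\kappa\theta(I+J_sJ_s^\top)^{1/2}\mathbb B$ has $e(v)>1-\kappa\theta\ge3/4$. Take $u\in\partial e(v)$ and $X=\theta\ip u{Q_s(g)+g'}$. Keeping only the linear Hermite component of $X$ shows that $\ip uv\le\kappa\|X\|_{L^2}$. So, with probability at least $\kappa$, we have $X\ge\ip uv$. In that case $e>3/4$ at the probe, and the probe fails. \qed

\section{Proof of Lemma~\ref{lem:accuracy} (convergence)}

Fix a block. We use the following form of Chernoff's bound. If $X_t\in\{0,1\}$ are adapted with conditional means $q_t$, then each of
\[
\sum X_t\le2\sum q_t+u,\qquad \sum q_t\le2\sum X_t+2u
\]
fails with probability at most $e^{-u}$. We apply the first inequality in the filtration of the procedure, and the second after revealing the instance as well. Take $u=\kappa C_1L/16$.

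First let $X_t$ indicate a failed probe, with $t$ ranging over one epoch. By line~\ref{l:stab} and Lemma~\ref{lem:probe},
\[
\kappa\,\frac{C_1L}N\,\#\{\text{unsafe ticks}\}\le4\cdot\frac\kappa{16}C_1L+4u=\frac\kappa2C_1L .
\]
So at least half of the ticks of the epoch are safe.

Next let $X_t$ indicate that line~\ref{l:sample} calls the oracle at $x_t$ and that the answer is a miss for the cached bound and gap at $\F_t$. In the filtration of the procedure, its mean is at most $(r_t/N)/U$, where $U$ is the current counter. These means sum to at most $2\log(U_0+2\Lambda BK)$. If $z_t\notin\epi f$, the answer is certainly a miss. Thus
\begin{equation}\label{eq:violations}
\frac1N\sum_tr_t\,\mathbf 1[z_t\notin\epi f]\le C(L+\log\Lambda).
\end{equation}
For large $C_1$, all these conclusions hold together with probability at least $1-\epsilon$. Assume that they do.

Let $\ell^\dagger$ be a tangent of $f$ at $A_i\bar w$, and put $a(x,\tau)=\tau-\ell^\dagger(x)$. Then $a\ge0$ on $\epi f$ and $|a(z_t)|\le5$. Let $S_m$ and $M_m$ be the averages of $|a(z_t)|$ and $a(z_t)_-$ over epoch $m$.

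Take a tick $t$ in a slot $j$ of epoch $m\in[3,K]$. By Markov's inequality, some safe tick $s$ of epoch $m-2$ has $a(z_s)\le8S_{m-2}$ and has $\|z_t-\text{anchor}\|_{s,j}$ at most $8$ times the average in \eqref{eq:rate}. By safety, the linear part of $a$ has dual $\|\cdot\|_s$-norm at most $8S_{m-2}/(\kappa\theta)$. Its dual $\|\cdot\|_{s,j}$-norm exceeds this by at most
\[
\frac1T\sum_l|a(\bar z_{l+1})-a(\bar z_{l-1})|\le2(S_{m-1}+S_m).
\]
Since $a(\text{anchor})\ge0$, we obtain
\begin{equation}\label{eq:depth}
a(z_t)_-\le C\sqrt L\,\frac{r_t}\Lambda\,(S_{m-2}+S_{m-1}+S_m)
\end{equation}
whenever the minimum in \eqref{eq:rate} is attained by the average.

Suppose instead that it is attained by $2B$, and let $\ell_s$ be the cached bound at $s$. We have $\tau_t\ge\ell_s(x_t)$, so $a(z_t)\ge a(x_t,\ell_s(x_t))$. The point $(x_t,\ell_s(x_t))$ is within $B+1$ of $z_s$ in $\|\cdot\|_s$, and $a(z_s)\ge0$. So \eqref{eq:depth} holds in this case too.

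By \eqref{eq:violations} and \eqref{eq:depth}, a large $C_2$ gives $M_m\le(S_{m-2}+S_{m-1}+S_m)/20$ for $3\le m\le K$. Therefore
\[
\sum_{m=1}^K2^m(S_m-2M_m)\ge-4M_1-8M_2\ge-60 .
\]
Dividing by $\sum_m2^m$ gives $f(A_i\bar w)\le\bar\tau+\epsilon$, where $\bar\tau$ is the weighted average of the $\tau_t$. On the exceptional event, $f(A_i\bar w)\le\bar\tau+2$.

The weights are deterministic, so $\E\bar\tau=\E\tau^*=\E f(x^*)+\epsilon$. Jensen's inequality gives $\E h(\bar w)\le\E h(w^*)$. Averaging over blocks and using $F(w^*)\le\min F+6\epsilon$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:explore} (exploration)}

Record each call by its rounded query and answer. Then there are finitely many histories at line~\ref{l:record}. A strategy $\nu$ assigns a distribution over experiments to each of them.

The posterior of the instance at a given history does not depend on $\nu$. The law of a copy $\Delta'$ is determined by the process before that copy is drawn. So, by induction on time, all transition probabilities are polynomials in $\nu$. Conditional laws at a history are obtained by continuing the process from it, which also defines them at histories of probability zero. Hence the total variation distance in the definition of $\delta_t$ is continuous in $\nu$, for each history and experiment. By Kakutani's theorem, there is a strategy $\nu$ that, at every history, is supported on experiments maximizing this distance under $\nu$.

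Condition on $\F_t$. Let $\omega$ be the instance, $X$ the chosen experiment, and $o_X$ its outcome. Let $X'$ have the law of $X$ and be independent of $(\omega,W)$. By the choice of $\nu$, the distance between $\operatorname{law}(X',o_{X'},W)$ and $\operatorname{law}(X,o_X)\otimes\operatorname{law}(W)$ equals $\delta_t$. Compare both laws with $\operatorname{law}(X,o_X,W)$. Since $X$ is independent of $\omega$, Pinsker's inequality gives
\[
\delta_t\le\sqrt{\tfrac12I(X;W\mid\omega)}+\sqrt{\tfrac12I(X,o_X;W)} .
\]
So $\delta_t^2$ is at most the sum of the two informations. The pair $(X,o_X)$ is part of $\F_{t+1}$. By the chain rule, each of the two informations sums over $t$ to at most $H(W)$ in expectation. \qed

\section{Proof of Lemma~\ref{lem:key} (new directions)}\label{app:key}

Fix $s$ for now. We use the coordinates, the variable $V$, the function $\phi$ and the matrix $J=J_s$ defined at tick $s$. Fix a residue modulo $4$, and consider the slots $j$ of epoch $m$ with this residue. Window $j$ consists of slots $j-1,j,j+1$. We call slot $j+2$ the \emph{pause} after it. These windows and pauses are disjoint and come after $s$.

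\paragraph{Step 1: directions.}
Let $a_j=J^{-1}A_i\Delta$ and $a_j'=J^{-1}A_i\Delta'$, where $(\Delta,\Delta')$ belongs to window $j$. By \eqref{eq:norms} and $\|J^{-1}\|_{\rm op}\le p^{3/2}$, rounding changes these vectors by at most $1$.

Process the windows in order. Let $\mathcal U_j$ be the span of the directions chosen before window $j$, and let $R_j=\dist(a_j-a_j',\mathcal U_j)$. If $R_j\ge\mu$, let $u_j$ be the normalized component of $a_j-a_j'$ orthogonal to $\mathcal U_j$. Otherwise let $u_j=0$. The nonzero $u_j$ are orthonormal. Exchanging $\Delta$ and $\Delta'$ changes the sign of $u_j$, so $u_j$ is symmetric given the history at the start of its window.

\paragraph{Step 2: reweighted means.}
Let $\rho=p_i^{-2\eta}/\sqrt L$ and $\chi=P_\rho\sign$. This function on $\R$ is odd and bounded by $1$. For $t=s$, or for $t$ in a pause, define
\[
Y_t(g)=\E\Big[V\prod_{j\text{ after }t}\big(1+\chi(\ip{u_j}g)\big)\ \Big|\ \F_t\Big].
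\]
By the symmetry of the $u_j$, the product has conditional mean $1$ for every $g$. So $|Y_t|\le B$.

Let $\hat Y_t$ be the same expression with $\sign$ in place of $\chi$, where $\sign0=0$. Again $|\hat Y_t|\le B$. Orthonormality gives $Y_t=P_\rho\hat Y_t$ and $\E|\hat Y_t(g)|\le\E|V|=p_i$. Let $\Pi$ be the projection onto polynomials in $g$ of degree at most $k$. Hypercontractivity gives
\[
\|Y_t-\Pi Y_t\|_{L^2}\le p_i^{-2\eta k}\,\|\hat Y_t\|_{L^{1+1/L}}\le p_i^{-2}\big(1+B^{1/L}\|\hat Y_t\|_{L^1}\big).
\]
Since $B^{1/L}\le C$, it follows that
\begin{equation}\label{eq:lowdegree}
\E|Y_t(g)-\Pi Y_t(g)|\le C/p_i .
\end{equation}

Applying $\Pi$ inside the conditional expectation gives $\Pi Y_t(g)=\E[\Theta(\Xi,g)\mid\F_t]$. The map $\Theta$ depends only on $\F_s$ and on which windows come after $t$. It equals $V$ times a sum of at most $(T+1)^k$ products of normalized Hermite polynomials, with coefficients bounded by $1$. Since $T\le8p_i$,
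\begin{equation}\label{eq:theta}
\E_g\max_\Xi|\Theta(\Xi,g)|\le CBp^{2k}.
\end{equation}

\paragraph{Step 3: one Jensen step.}
Let $t$ be as above, let $j$ be the next window, and let $\sigma$ be the random tick of the pause after it. We claim that
\begin{equation}\label{eq:jensen}
\E\phi(Y_t(g))\le\E\phi(Y_\sigma(g))+C/p_i+CB^2p^{2k}\,\E\delta_t .
\end{equation}
Write $\chi_j=\chi(\ip{u_j}g)$, omit the argument $g$, and set
\[
o=\big(\phi(Y_t),\nabla\phi(Y_t)\big),\qquad X=\big(\chi_j,\ (1+\chi_j)(Y_\sigma-Y_t)\big).
\]
Convexity gives
\begin{equation}\label{eq:convex}
(1+\chi_j)\,\phi(Y_\sigma)\ge\phi(Y_t)+\ip oX .
\end{equation}
The vector $u_j$ is known at $\sigma$, and all later directions are orthogonal to it. So $Y_\sigma(g)$ does not depend on $\ip{u_j}g$. The left side of \eqref{eq:convex} therefore has expectation $\E\phi(Y_\sigma)$. Also $\E[X\mid\F_t,g]=0$, by symmetry and the tower rule. It remains to bound $\E\ip oX$.

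Obtain $X'$ from $X$ by replacing $Y_\sigma$ with $\Theta(\Xi_\sigma,g)$, where $\Theta$ is the map for the pause containing $\sigma$. Given $\F_\sigma$, the sample $\Xi_\sigma$ is independent of the instance. In expectations, the replacement therefore amounts to using $\Pi Y_\sigma$ for $Y_\sigma$. By \eqref{eq:lowdegree} and $|\nabla\phi|\le1$,
\[
|\E\ip o{X-X'}|\le C/p_i,\qquad \big|\E\ip{\E[o\mid\F_t,g]}{\E[X'\mid\F_t,g]}\big|\le C/p_i .
\]

Given $\F_t$ and $g$, the vector $X'$ is a function of $W$. The vector $o$ has norm at most $CB$, and one experiment computes it to accuracy $C\sqrt{p\xi/\epsilon}$. Indeed, the ellipsoid method with $(\xi/\epsilon)$-accurate cuts evaluates $\phi$ to accuracy $O(\xi/\epsilon)$ in $Cp^2L$ calls. Since $\nabla\phi$ is $1$-Lipschitz, $p_i+1$ such values give the gradient by finite differences.

By the definition of $\delta_t$ and by \eqref{eq:theta}, the conditional covariance of $o$ and $X'$ contributes at most
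\[
CBp^{2k}\big(B\,\E\delta_t+\sqrt{p\xi/\epsilon}\big).
\]
For small enough $\xi$, this proves \eqref{eq:jensen}. For $t$ in the last pause, the same argument with $\chi_j=0$ gives \eqref{eq:jensen} with $V$ in place of $Y_\sigma$.

\paragraph{Step 4: the reweighted means give a candidate.}
Average \eqref{eq:jensen} over $t$ in each pause, and add the resulting inequalities to the one for $t=s$. From now on, expectations also average over $s$. There are at most $T\le8p_i$ inequalities. By Lemma~\ref{lem:explore}, the average of $\E\delta_t$ over a slot or an epoch is at most $\sqrt{2H(W)T/N}$. The choice of $N$ thus makes the total error at most $C$.

At the end of the chain, $\phi(V)\le e(V)_+\le(\tau^*-\ell(x^*))/\gamma$, and the last quantity has mean $1$. So $\E\phi(Y_s(g))\le C$. The polynomial $Q=\Pi Y_s$ is a candidate, and \eqref{eq:lowdegree} gives $\E\phi(Q(g))\le C$. By orthonormality,
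\[
J(Q)=\rho\sqrt{2/\pi}\ \sum_j\E[Vu_j^\top\mid\F_s].
\]
Hence \eqref{eq:trace} gives $\sum_j\E\ip{u_j}{J^{-1}V}\le Cp_i/\rho\le C\sqrt L\,T^2$.

Split $V$ into its martingale increments before, during and after window $j$. The first part is uncorrelated with $u_j$ by symmetry, and the last by the martingale property. Exchanging $\Delta$ and $\Delta'$, and allowing for rounding, we get
\[
\E\ip{u_j}{J^{-1}V}\ge\tfrac12\E\ip{u_j}{a_j-a_j'}-\E|u_j|\ge\tfrac14\E\big[R_j\mathbf 1[R_j\ge\mu]\big],
\]
because $\mu\ge4$. Therefore
\begin{equation}\label{eq:fresh}
\sum_j\E\big[R_j\mathbf 1[R_j\ge\mu]\big]\le C\sqrt L\,T^2 .
\end{equation}

\paragraph{Step 5: the subspace.}
Let $\mathcal U$ be the span of the $u_j$ over all four residues. By \eqref{eq:fresh}, $\E\dim\mathcal U\le C\sqrt L\,T^2/\mu$.

Let $t_0$ be the first tick of window $j$ and $t$ any tick of that window. The vector $J^{-1}(x_t-x_{t_0})$ is within $2$ of $\E[a_j-a_j'\mid\F_t]$, and $\mathcal U_j$ is known at $t_0$. By Jensen's inequality,
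\[
\E\big(\dist(J^{-1}(x_t-x_{t_0}),\mathcal U_j)-2\mu\big)_+\le\E(R_j-\mu)_+ .
\]
The $x$-component $D_j^x$ of $D_j$ is a difference of two averages of vectors $x_t-x_{t_0}$. So
\[
\E\big(\dist(J^{-1}D_j^x,\mathcal U)-4\mu\big)_+\le2\,\E(R_j-\mu)_+ .
\]
The remaining coordinate of $D_j$ in $\|\cdot\|_s$ is a difference of two averages of $(\tau_t-\ell(x_t))/\gamma$. These variables are nonnegative with mean $1$, so that coordinate has expected absolute value at most $2$.

Take $\mathcal S=\{(Ju,\ip b{Ju}):u\in\mathcal U\}$. Since $v^\top(I+JJ^\top)^{-1}v\le|J^{-1}v|^2$, we conclude that
\[
\sum_j\E\big(\dist_s(D_j,\mathcal S)-4\mu\big)_+\le C\sqrt L\,T^2+2T .
\]
Markov's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper} (counting the calls)}\label{app:count}

\paragraph{The rates.}
Keep the notation of Lemma~\ref{lem:key}. All the $D_j$ satisfy $\|D_j\|_s\le e^{CL}$. Consider the slots $j$ of epoch $m$, of one parity, such that
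\[
\dist_s(D_j,\mathcal S)\le5\mu\qquad\text{and}\qquad\|D_j\|_{s,j}\ge20\mu .
\]
Let $q$ be their number. In coordinates orthonormal for $\|\cdot\|_s$, form the matrix $G=I+(10\mu)^{-2}\sum D_jD_j^\top$ by adding these slots in order.

Since $10\mu\ge T$, each addition multiplies the determinant by at least $5$. On the other hand, $\det G$ is at most the product of the determinants of its compressions to $\mathcal S$ and $\mathcal S^\perp$. Bounding the second by its trace gives
\[
q\log5\le\log\det G\le CL\dim\mathcal S+q/4 .
\]
So $q\le CL\dim\mathcal S$. By Lemma~\ref{lem:key},
\[
\E\,\#\{j:\|D_j\|_{s,j}\ge20\mu\}=\Ot(T^2/\mu).
\]
Summing over dyadic $\mu\in[T,e^{CL}]$ gives $\E\sum_j\|D_j\|_{s,j}=\Ot(T^2)$.

Throughout slot $j$, including the search for its anchor, $z-\bar z_{j-1}$ is the posterior mean of $D_j$. The norm $\|\cdot\|_{s,j}$ is fixed before the slot begins. Integrating Doob's maximal inequality from $1$ to $e^{CL}$ gives
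\[
\E\max_{t\in\text{slot }j}\|z_t-\text{anchor}\|_{s,j}\le2+CL\,\E\|D_j\|_{s,j}.
\]
A slot has $N/T$ ticks and there are $O(L)$ epochs. By \eqref{eq:rate}, the final counters therefore satisfy
\begin{equation}\label{eq:counter}
\E U_i=\Ot(T_i).
\end{equation}
They also satisfy $U_i\le U_0+2\Lambda BK=\Ot(dp)$ surely.

\paragraph{The calls.}
Line~\ref{l:anchor} has $(K+1)T_i$ hits on block $i$. By Lemma~\ref{lem:miss}, it has $\Ot(n+d^3)$ misses in expectation.

In line~\ref{l:stab}, a test made while $U_i\in[2^a,2^{a+1})$ misses with probability at least $2^{-a-1}$. So we may charge $2^{a+1}$ tests to each miss in that period. Apply Lemma~\ref{lem:miss} from the time when the counter reaches $2^a$. In expectation, the local misses of block $i$ are charged at most
\[
CL\sum_a2^{a+1}\Pr(U_i\ge2^a)\le CL\,\E U_i=\Ot(T_i),
\]
where $U_i$ is the final value. The global misses are charged $\Ot(d^4p)$ in total.

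Line~\ref{l:sample} makes $\Ot(T_i)$ calls on block $i$ in expectation, by \eqref{eq:counter}. Line~\ref{l:exp} makes at most $(K+1)N\cdot Cp^3L=\Ot(d^5p^{4k+12})$ calls, and $4k+12\le12/\eta$.

Since $T_i\le8p_i^{1/2+\eta}$, the expected total is within the bound of the theorem. Lemmas~\ref{lem:accuracy} and~\ref{lem:prior}, applied with $\epsilon/C$ in place of $\epsilon$, finish the proof. \qed

\section{Proof of Theorem~\ref{thm:lower} (lower bound)}\label{app:lower}

\paragraph{Construction.}
Let $\alpha=C_0\sqrt{\log(2np)/p}$ with $C_0$ a large absolute constant, and let $m=\lfloor1/(6\alpha)\rfloor\ge1$. Draw a uniform orthonormal family $v_1,\dots,v_m$ in $\R^p$ and independent uniform indices $I_1,\dots,I_m\in\{1,\dots,n\}$. Let $\mathcal N$ be a fixed finite $(\alpha/4)$-net of the unit ball that contains $0$. Define
\begin{align*}
\omega_t(x)&=\max\{\ip ux:u\in\mathcal N,\ |\ip u{v_j}|\le\alpha\text{ for all }j\le t\},\\
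a_1(x)&=m^{-1/2}-\ip{v_1}x,\\
a_j(x)&=\ip{v_{j-1}-v_j}x-9\alpha^2\sqrt m\qquad(2\le j\le m),\\
f_i(x)&=\tfrac12\max\Big\{0,\ 8\alpha\big(\omega_m(x)-\alpha\sqrt m\big),\ \max_{j:I_j=i}a_j(x)\Big\}.
\end{align*}
Ties are broken by a fixed order. The $f_i$ are nonnegative, convex, piecewise linear and $1$-Lipschitz. They all vanish at the unit vector $m^{-1/2}\sum_jv_j$.

If $F(x)\le\epsilon$, then $a_j(x)\le2n\epsilon$ for every $j$. Adding these inequalities and using $m\le\sqrt p$ gives
\begin{equation}\label{eq:last}
\ip{v_m}x\ge\frac{1-9\alpha^2m^2}{\sqrt m}-2mn\epsilon\ge\frac1{2\sqrt m}>\alpha .
\end{equation}

Write $x=x^\parallel+x^\perp$ with respect to the span of $v_1,\dots,v_t$. A net point nearest to $\frac12x^\perp/\|x^\perp\|_2+\frac\alpha2x^\parallel/\|x^\parallel\|_2$, with zero components omitted, is feasible for $\omega_t$. It shows that
\begin{equation}\label{eq:wall}
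\omega_t(x)\ge\|x^\perp\|_2/4 .
\end{equation}

\paragraph{An idealized oracle.}
At stage $t$, the algorithm knows $v_j$ and $I_j$ for $j\le t$. The idealized oracle uses $\omega_t$ in place of $\omega_m$ and ignores the $a_j$ with $j\ge t+2$. The stage ends at the first call on block $I_{t+1}$, which reveals $v_{t+1}$ and $I_{t+1}$.

Consider an algorithm that makes at most $nm/16$ calls. A stage has length at most $n/8$ with probability at most $1/8$. To finish all $m$ stages, at least half must be this short. By Markov's inequality, this has probability at most $1/4$.

At stage $t$, the unknown $v_j$ are uniform in a subspace of dimension at least $p/2$. For a query $x$, let $u$ be the first maximizer in $\omega_t(x)$. Both vectors are determined by what is known. By concentration on the sphere and a union bound, with probability at least $0.99$ every query satisfies
\[
|\ip u{v_j}|\le\alpha\quad\text{and}\quad|\ip x{v_j}|\le\alpha\|x^\perp\|_2\qquad\text{for all }j>t,
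\]
and the output satisfies the second inequality.

On this event, $\omega_m(x)=\omega_t(x)$ with the same first maximizer. For $j\ge t+2$, inequality \eqref{eq:wall} gives
\[
a_j(x)\le2\alpha\|x^\perp\|_2-9\alpha^2\sqrt m<8\alpha\big(\omega_m(x)-\alpha\sqrt m\big).
\]
So the true and idealized oracles agree. If the last stage is unfinished, the output has $\ip{v_m}x\le\alpha$, and by \eqref{eq:last} it is not $\epsilon$-optimal. The success probability is therefore at most $0.26$. \qed

\end{document}
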